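\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Minimum Time of Nonsmooth Resource Allocation for High-Order Agents on Weight-Balanced Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much time physical agents need to solve a nonsmooth resource allocation problem. Each agent is an integrator of order $r$ with a bounded input, must stay in its own convex set, and observes its cost only at its actual output. For every $r\ge2$, the least time that guarantees accuracy $\varepsilon$ in all dimensions is shown to be of order $\varepsilon^{-(2-3/r)}$. For strongly convex costs, it is of order $\ln(1/\varepsilon)$ if $r=2$ and $\varepsilon^{-(1-2/r)}$ if $r\ge3$. In particular, exponential convergence at a dimension-free rate is possible exactly when $r\le2$. The lower bounds hold for every controller, including nonlinear, randomized and centralized ones. They are attained, up to factors depending only on $r$, by a distributed continuous-time algorithm on any strongly connected and weight-balanced digraph. Finally, two examples illustrate the results. One of them shows that the $1/t^2$ rate of Nesterov's differential equation is the speed limit of an agent with bounded force.
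\end{abstract}

\section{Introduction}
Generators that share a load, transmitters that share a spectrum and robots that share a task all face a resource allocation problem: the sum of their private costs is to be minimized while their outputs add up to a given total. Continuous-time algorithms for this problem are studied largely because they can be built into the physical agents.

For first-order agents, many algorithms are available. In \cite{Yi}, projected primal-dual dynamics are designed on undirected graphs. In \cite{Deng18}, weight-balanced digraphs are treated by differentiated projections. In \cite{Nian}, Nian, Li and Liu track the resource mismatch through one packaged message. They prove asymptotic convergence for nonsmooth strongly convex costs with set constraints, and exponential convergence for smooth unconstrained problems. They leave second-order and high-order agents as a future direction. For the related consensus problem, exponential convergence of a nonsmooth first-order flow is obtained in \cite{Li}.

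Agents with inertia have also been considered. In \cite{Deng21}, resource allocation is solved for second-order agents, and in \cite{Tang} for high-order agents with differentiable costs. A common technique is to compute the optimum by a virtual signal generator and then track it (see \cite{TangZhu}). This requires evaluating the cost at points where the agent is not. If marginal costs are measured at the operating point instead, kinks and inertia interact. A classical warning is Anosov's theorem that a linear plant of relative degree at least three is unstable under relay feedback \cite{Anosov}. That theorem says nothing about other controllers.

It should be noted that a convergence rate in continuous time needs a normalization, since rescaling time turns the $1/t^2$ rate of \cite{Su} into any other rate \cite{Wibisono}. In \cite{MJ}, time is normalized and lower bounds are derived for a class of differential equations on smooth costs. In \cite{Gupta}, the path length of gradient flows is estimated. The oracle bounds in \cite{NY,Nem94,WS} count queries and allow free jumps between them, and those in \cite{Carmon} count minimizations over small balls. For a physical agent, the natural normalization is the limit of its actuator. To our knowledge, the best rate under this limit has not been determined, even for one agent.

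Motivated by this, we determine that rate. The contributions are as follows.
\begin{enumerate}
\item We prove the lower bounds in Table \ref{tab} for every controller that observes the costs only along the trajectories of the agents. Unlimited computation and instantaneous communication are allowed. For $r\ge3$, these bounds exclude a dimension-free exponential rate even under strong convexity.
\item For every $r\ge2$, we design a distributed algorithm that attains these bounds. It respects the local sets and the input bounds at all times, and it does not need strong convexity. The constants in its running time do not depend on the dimension or on the number of agents.
\item We show that the optimal order in $\varepsilon$ is reached with communication gains bounded independently of $\varepsilon$ when $r\ge3$ for convex costs, and when $r\ge4$ for strongly convex costs. In these cases a faster network cannot improve the order.
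\end{enumerate}

\begin{table}[t]
\centering
\caption{Order of the minimum time to accuracy $\varepsilon$}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccc}
\hline
Order of agents & Convex costs & Strongly convex costs\\ \hline
$r=1$ & $\sqrt{\ln(1/\varepsilon)}$ & $1$\\
$r=2$ & $\varepsilon^{-1/2}$ & $\ln(1/\varepsilon)$\\
$r\ge3$ & $\varepsilon^{-(2-3/r)}$ & $\varepsilon^{-(1-2/r)}$\\ \hline
\end{tabular}
\end{table}

Section \ref{sec.p} collects the preliminaries and states the problem. Section \ref{sec.m} gives the algorithm, its analysis and the lower bounds. Section \ref{sec.e} contains the examples, and Section \ref{sec.c} concludes.

\textsl{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm. For $x=col(x_1,\dots,x_N)$ with $x_i\in\mathbb R^n$, let $\bar x=\frac1N\sum_ix_i$ and $x^\perp=x-1_N\otimes\bar x$. We write $\langle x,y\rangle_N=\frac1N\sum_ix_i^Ty_i$ and $\|x\|_N^2=\langle x,x\rangle_N$. In stacked formulas, $\lambda\in\mathbb R^n$ stands for $1_N\otimes\lambda$, and an $N\times N$ matrix $L$ stands for $L\otimes I_n$. The letters $c,C,C_1$ denote positive constants depending only on $r$.

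\section{Preliminaries and Formulation}\label{sec.p}
\subsection{Graph Theory}
Let $\mathcal G$ be a digraph on $N\ge2$ nodes, with weight $a_{ij}>0$ if $i$ hears $j$ and $a_{ij}=0$ otherwise. Its Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The digraph is weight-balanced if $1_N^TL=0$. If it is also strongly connected, the second smallest eigenvalue $\hat\lambda_2$ of $(L+L^T)/2$ is positive. Put $\chi=\|L\|/\hat\lambda_2\ge1$. For a signal $\psi$ on $[0,s]$, let $|\psi|_q$ be the $L^q(0,s)$ norm of $\|\psi(\cdot)\|_N$.

\begin{lemma}\label{lem.graph}
Let $\mathcal G$ be strongly connected and weight-balanced, and let $\sigma=k\hat\lambda_2\ge1$. If $\psi'=-kL\psi+\varphi$ and $\bar\psi=\bar\varphi=0$, then
\begin{align*}
\|\psi(s)\|_N&\le e^{-\sigma s}\|\psi(0)\|_N+|\varphi|_\infty/\sigma,\\
|\psi|_q&\le\|\psi(0)\|_N+|\varphi|_q/\sigma,\qquad q\in\{2,\infty\}.
\end{align*}
\end{lemma}
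\emph{Proof:} The zero-mean subspace is invariant under $L$, and $\langle\psi,L\psi\rangle_N\ge\hat\lambda_2\|\psi\|_N^2$ on it. Thus $e^{-ksL}$ has norm at most $e^{-\sigma s}$ there. Apply variation of constants and Young's convolution inequality.\hfill$\Box$

\subsection{Convex Analysis and Projection}
Let $f:\mathbb R^n\to\mathbb R$ be convex and let $x(\cdot)$ be continuously differentiable. Then $f\circ x$ is locally Lipschitz, and wherever it is differentiable,
\begin{equation}\label{chain}
\tfrac{d}{dt}f(x(t))=g^T\dot x(t)\quad\text{for all }g\in\partial f(x(t)).
\end{equation}
Indeed, $f(x(\cdot))-g^Tx(\cdot)$ is minimal at $t$. We call $f$ $\omega$-strongly convex if $f-\frac\omega2\|\cdot\|^2$ is convex.

For a closed convex set $\Omega$ and $y\in\Omega$, the differentiated projection $\Pi_\Omega(y,v)$ is the projection of $v$ onto the tangent cone at $y$. Since $v-\Pi_\Omega(y,v)$ lies in the normal cone, every $w\in\Omega$ satisfies
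\begin{equation}\label{proj}
(y-w)^T\Pi_\Omega(y,v)\le(y-w)^Tv.
\end{equation}
Moreover, $\|\Pi_\Omega(y,v)\|\le\|v\|$.

\begin{lemma}\label{lem.exist}(see \cite[Ch.~III]{Brezis})
For a matrix $B$, a bounded measurable input $\varphi$ and an initial point in $\Omega$, the equation $\xi'=\Pi_\Omega(\xi,B\xi+\varphi)$ has a unique absolutely continuous solution with values in $\Omega$.
\end{lemma}

The lower bounds use one fact from convex geometry.
\begin{lemma}\label{lem.cap}(see \cite[Lemma 2.2]{Ball})
If $v$ is uniform on the unit sphere of a $p$-dimensional subspace and $\|x\|\le\varrho$, then $\Pr(|v^Tx|\ge\delta)\le2e^{-p\delta^2/(2\varrho^2)}$.
\end{lemma}

\subsection{Problem Formulation}
As in \cite{Nian}, the agents are to solve
\begin{align}\label{op}
&\min_x\ F(x)=\frac1N\sum_{i=1}^Nf_i(x_i)\notag\\
&\text{subject to }\ \bar x=\bar d,\quad x\in\Omega=\Omega_1\times\dots\times\Omega_N,
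\end{align}
where $f_i:\mathbb R^n\to\mathbb R$ is convex, $\Omega_i$ is closed and convex, and $d_i\in\mathbb R^n$ is the local resource. Agent $i$ starts at rest at $x_i^0\in\Omega_i$ and obeys
\begin{equation}\label{plant}
x_i^{(r)}=u_i,\qquad\|u_i(t)\|\le U,\qquad x_i(t)\in\Omega_i .
\end{equation}
Being at rest means that the derivatives of orders $1,\dots,r-1$ vanish.

\begin{assumption}\label{a1}
$\mathcal G$ is weight-balanced and strongly connected.
\end{assumption}
\begin{assumption}\label{a2}
All subgradients of $f_i$ at points of $\Omega_i$ have norm at most $G$. Problem (\ref{op}) has a solution $x^*$ and a multiplier $\mu^*\in\mathbb R^n$ with $\|\mu^*\|\le G$, that is, $x^*$ minimizes $F(x)-\mu^{*T}\bar x$ over $\Omega$.
\end{assumption}
\begin{assumption}\label{a3}
$\|x^0-x^*\|_N\le R$ and $\|x^0-d\|_N\le R$.
\end{assumption}

Such $G$ and $R$ exist whenever the sets are compact and Slater's condition holds. Let $\mathcal P(G,R)$ be the class of instances satisfying Assumptions \ref{a2} and \ref{a3}. Let $\mathcal P_\omega(G)$ consist of the instances in $\mathcal P(G,2G/\omega)$ with $\omega$-strongly convex costs. This radius is natural, because strong convexity and Assumption \ref{a2} give $\operatorname{diam}\Omega_i\le2G/\omega$.

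Put $\mathcal L_\lambda(x)=F(x)-F(x^*)-\lambda^T(\bar x-\bar d)$. Accuracy is measured by
\[
E(x)=\max_{\|\lambda\|\le2G}\mathcal L_\lambda(x)=F(x)-F(x^*)+2G\|\bar x-\bar d\|.
\]
For $x\in\Omega$ we have $\mathcal L_{\mu^*}(x)\ge\frac\omega2\|x-x^*\|_N^2$, with $\omega=0$ for convex costs. Consequently $E(x)\ge|F(x)-F(x^*)|$ and
\begin{equation}\label{growth}
E(x)\ge G\|\bar x-\bar d\|+\tfrac\omega2\|x-x^*\|_N^2 .
\end{equation}

\begin{definition}\label{def}
A \emph{controller} for a class assigns, measurably, a trajectory of (\ref{plant}) to each instance and each value of a random seed. It must be local in the following sense. Let two instances differ only in their costs, and let $x(\cdot)$ be the trajectory of the first. If, for each $i$, the two costs of agent $i$ coincide on a neighborhood of $x_i([0,t])$, then the two trajectories with the same seed coincide on $[0,t]$.
\end{definition}

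The \emph{minimum time} $T^*(\mathcal P,\varepsilon)$ is the infimum of those $T$ for which, in every dimension $n$, some controller achieves $E(x(T))\le\varepsilon$ with probability at least $1/2$ on each instance of $\mathcal P$. Our task is to find its order and to attain it distributively.

\begin{remark}
Definition \ref{def} only says that nothing is learned about a cost where its agent has not been. Values and whole subdifferentials may be measured continuously and pooled without delay, and all other data may be known to everyone. Some such restriction is essential: with the costs known in advance, the agents could compute $x^*$ and move straight to it.
\end{remark}

\section{Main Results}\label{sec.m}
Section \ref{A} presents the algorithm and Section \ref{B} bounds its running time, both for $r\ge2$. Section \ref{C} proves the matching lower bounds. We use the dimensionless accuracies
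\[
\kappa=GR/\varepsilon,\qquad Q=G^2/(\omega\varepsilon).
\]

\subsection{Distributed Algorithm Design}\label{A}
Fix once and for all a smooth probability density $\phi$ supported in $[1/2,1]$. Given a horizon $T>0$ and $K\ge1$, set
\begin{equation}\label{par}
\begin{gathered}
A(t)=1+K\big[1-(1-t^2/T^2)^r\big],\qquad b=\dot A/A,\\
\tau=\frac{T}{84rK^2},\qquad k=\frac{1440\sqrt N\,\chi^2}{\hat\lambda_2}.
\end{gathered}
\end{equation}
The clock $A$ increases from $1$ to $1+K$ on $[0,T]$, and $\dot A(t)\le2rKt/T^2$.

Agent $i$ measures $g_i(t)\in\partial f_i(x_i(t))$. For definiteness take the subgradient of least norm; the analysis holds for any measurable selection. On $[0,T]$ the agent runs
\begin{equation}\label{al}
\left\{
\begin{aligned}
u_i&=\tfrac{d^{r-1}}{dt^{r-1}}\big[b\,(z_i-x_i)\big]\\
z_i(t)&=\textstyle\int\phi(\theta)\,y_i(t-\tau\theta)\,d\theta\\
\dot y_i&=\dot A\,\Pi_{\Omega_i}\big(y_i,\,-\tfrac RGg_i+\mu_i+w_i-y_i\big)\\
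\dot w_i&=\dot A\,(y_i-w_i)\\
\dot\eta_i&=-k\dot A\textstyle\sum_ja_{ij}(\nu_i-\nu_j)\\
\dot p_i&=\dot A\,\nu_i-k\dot A\textstyle\sum_ja_{ij}(p_i-p_j)\\
\dot\zeta_i&=-k\dot A\textstyle\sum_ja_{ij}(\mu_i-\mu_j),
\end{aligned}\right.
\end{equation}
where
\[
\nu_i=\eta_i-y_i+d_i,\qquad\mu_i=p_i+\zeta_i.
\]
The initial data are $y_i(t)=x_i^0$ for $t\le0$, $w_i(0)=x_i^0$ and $\eta_i(0)=p_i(0)=\zeta_i(0)=0$.

By the Leibniz rule, $u_i$ is a linear feedback of $x_i,\dots,x_i^{(r-1)}$ and of derivatives of $z_i$, which are obtained by differentiating the kernel. Each agent transmits the three vectors $\nu_i,p_i,\mu_i$. We call $k\dot A(t)$ the communication gain.

\begin{remark}
The pair $(\eta,p)$ is the mismatch and price estimator of \cite{Nian}. The extra stage $\zeta$ makes the time integral of the price disagreement small, which lets us dispense with strong convexity. The anchor $w_i$ plays the role of the proximal center in communication sliding \cite{Lan}. Measuring subgradients at a running average is the idea of \cite{NS,Krichene,Cutkosky}.

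The filter $z_i$ makes the motion realizable by a high-order agent. Its lag adds a term of order $K^2\tau/T$ to the Lyapunov estimate, while the input is of order $RK\tau^{2-r}/T^2$. The exponent $2-3/r$ comes from this tradeoff.
\end{remark}

\subsection{Convergence Analysis}\label{B}
To begin with, we check that the closed loop is well defined. On each successive interval of length $\tau/2$, the signal $z$, and hence $x$ and $g$, is determined by the past. In the time $s=A(t)-1\in[0,K]$, the remaining equations have the form in Lemma \ref{lem.exist}. So the solution exists, is unique, and is local in the sense of Definition \ref{def}.

The quantity $\dot x-b(z-x)$ has zero $(r-1)$th derivative and zero initial data. Therefore
\begin{equation}\label{avg}
\dot x=b(z-x),\qquad x(t)=\frac{x^0+\int_0^t\dot Az\,dt'}{A(t)}.
\end{equation}
Thus $z_i$, $x_i$ and $w_i$ are averages of past values of $y_i$, and all three stay in $\Omega_i$. Since $b$ has a zero of order $r-1$ at $T$, the agents are at rest at time $T$.

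The next lemma bounds the error. Its hypothesis is weaker than Assumption \ref{a3}, so that the algorithm can be restarted.

\begin{lemma}\label{lem.err}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and that
\begin{equation}\label{init}
\|x^0-x^*\|_N\le R,\qquad\|(d-x^0)^\perp\|_N\le60\chi R.
\end{equation}
Then algorithm (\ref{al}) satisfies on $[0,T]$
\begin{gather}
E(x(t))\le13GR/A(t),\qquad\|\dot y_i\|\le14R\dot A,\label{e1}\\
\|(d+\eta(T)-x(T))^\perp\|_N\le30\chi R.\label{e2}
\end{gather}
\end{lemma}
\emph{Proof:} Measuring lengths in units of $R$ and costs in units of $GR$, we may take $G=R=1$. A prime denotes $d/ds$. Put $e=y-w$ and $\sigma=k\hat\lambda_2$. Let $[0,s^\dagger]\subset[0,K]$ be the largest initial interval on which $\max_i\|\mu_i\|\le8$. We work on this interval and show at the end that $s^\dagger=K$.

1) \emph{Speed and lag.} Since $w_i\in\Omega_i$, (\ref{proj}) gives
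\[
\tfrac12(\|e_i\|^2)'\le9\|e_i\|-2\|e_i\|^2.
\]
Hence $\|e_i\|\le9/2$ and $\|y_i'\|\le14$. It follows that $\|z_i-y_i\|\le28rK\tau/T$, and by (\ref{par}),
\begin{equation}\label{lag}
3\int_0^{s^\dagger}\|z-y\|_N\,ds\le1 .
\end{equation}

2) \emph{Price disagreement.} Weight balance gives $\bar\eta=\bar\zeta=0$, and so $\bar\mu'=\bar d-\bar y$. Define
\[
\psi=(\eta-w+d)^\perp=\nu^\perp+e^\perp,\qquad M(s)=\int_0^s\mu^\perp .
\]
Then $\zeta=-kLM$, and
\begin{align*}
\psi'&=-kL\psi+(kLe-e^\perp),\\
(p^\perp)'&=-kLp^\perp+\nu^\perp,\\
M'&=\mu^\perp=-kLM+p^\perp .
\end{align*}
Note that $\|kL\|=\sigma\chi$, so $\|kLe-e^\perp\|_N\le2\sigma\chi\|e\|_N$. For $q\in\{2,\infty\}$, Lemma \ref{lem.graph} and (\ref{init}) yield in turn
\begin{gather*}
|\nu^\perp|_q\le\chi(60+3|e|_q),\qquad|p^\perp|_q\le|\nu^\perp|_q/\sigma,\\
|M|_q\le|p^\perp|_q/\sigma,\qquad|\mu^\perp|_q\le(1+\chi)|p^\perp|_q .
\end{gather*}
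With $\sigma=1440\sqrt N\chi^2$, these combine to
\begin{equation}\label{dis}
|\mu^\perp|_q+|M|_q\le\frac{3\chi^2}{\sigma}(60+3|e|_q)\le\frac{1+|e|_q}{8\sqrt N}.
\end{equation}

3) \emph{Lyapunov estimate.} Fix $\lambda$ with $\|\lambda\|\le2$, and let
\[
S_\lambda=\tfrac12\big(\|y-x^*\|_N^2+\|w-x^*\|_N^2+\|\bar\mu-\lambda\|^2\big).
\]
By (\ref{proj}) and $\bar x^*=\bar d$,
\[
S_\lambda'\le-\langle g-\lambda,y-x^*\rangle_N-\|e\|_N^2+\langle\mu^\perp,y-x^*\rangle_N .
\]
By (\ref{chain}), (\ref{avg}), convexity and $\mathcal L_\lambda(x^*)=0$,
\begin{align*}
(A\mathcal L_\lambda(x))'&=\mathcal L_\lambda(x)+\langle g-\lambda,z-x\rangle_N\\
&\le\langle g-\lambda,z-x^*\rangle_N\\
&\le\langle g-\lambda,y-x^*\rangle_N+3\|z-y\|_N .
\end{align*}
Add the two inequalities and integrate over $[0,s]$. Since $S_\lambda(0)\le3$ and $\mathcal L_\lambda(x^0)\le3$, (\ref{lag}) gives
\[
A\mathcal L_\lambda(x)+S_\lambda+|e|_2^2\le7+\int_0^s\langle\mu^\perp,y-x^*\rangle_N .
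\]
Write $y=w+e$ and integrate by parts, using $w'=e$. The last integral equals
\[
\int_0^s\langle\mu^\perp-M,e\rangle_N+\langle M(s),w(s)-x^*\rangle_N .
\]
Let $Y=\max_{[0,s^\dagger]}\sqrt{2S_{\mu^*}}$, so that $|e|_\infty\le\sqrt2Y$. By (\ref{dis}), this expression is at most
\[
\tfrac18(1+|e|_2)|e|_2+\tfrac18(1+\sqrt2Y)Y.
\]
As $\frac18(1+X)X-X^2<0.01$ for all $X$, we obtain
\begin{equation}\label{energy}
A\mathcal L_\lambda(x)+S_\lambda\le7.01+\tfrac18(1+\sqrt2Y)Y .
\end{equation}

4) \emph{Conclusion.} Take $\lambda=\mu^*$, for which $\mathcal L_\lambda(x)\ge0$. Then $Y^2/2$ is at most the right side of (\ref{energy}), which forces $Y<5$. Hence $|e|_\infty<8$, and (\ref{dis}) gives
\[
\|\mu_i\|\le\|\bar\mu\|+\sqrt N\|\mu^\perp\|_N\le6+9/8<8.
\]
By continuity, $s^\dagger=K$. The right side of (\ref{energy}) is below $13$, so maximizing over $\lambda$ and recalling step 1) proves (\ref{e1}).

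Finally, Lemma \ref{lem.graph} gives $\|\psi\|_N\le60\chi e^{-\sigma K}+16\chi\le17\chi$ at $s=K$. Both $w$ and $x$ are averages of values of $y$, so $\|w-x\|_N\le2Y<10$. This proves (\ref{e2}).\hfill$\Box$

Next, we bound the input of each individual agent.

\begin{lemma}\label{lem.input}
Under the hypotheses of Lemma \ref{lem.err}, $\|u_i(t)\|\le CRK^{2r-3}/T^r$ for all $i$ and all $t\in[0,T]$.
\end{lemma}
\emph{Proof:} Put $t_0=T/\sqrt K$, $\vartheta=t+t_0$ and $H=R/t_0^2$. Then $\tau\le\vartheta\le2T$. From $\theta^2\le1-(1-\theta^2)^r\le r\theta^2$ on $[0,1]$ and from (\ref{par}),
\[
\frac{\vartheta^2}{2t_0^2}\le A\le\frac{r\vartheta^2}{t_0^2},\qquad|A^{(j)}|\le\frac{C\vartheta^{2-j}}{t_0^2}\quad(1\le j\le r).
\]
The derivative $b^{(j)}$ is a linear combination of products of ratios $A^{(l)}/A$ whose orders $l$ add up to $j+1$. Hence $|b^{(j)}|\le C\vartheta^{-j-1}$ for $0\le j<r$.

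By (\ref{e1}), $\|y_i-x_i^0\|\le14R(A-1)$, and the same bound holds for the averages $z_i$ and $x_i$. Moving $l-1$ derivatives onto the kernel, we also estimate $z_i^{(l)}$. The results are
\[
\|z_i-x_i\|\le CH\vartheta^2,\quad\|z_i^{(l)}\|\le CH\vartheta\tau^{1-l}\quad(1\le l\le r).
\]
In particular, $\|\dot x_i\|\le CH\vartheta$ by (\ref{avg}). Let $1\le j<r$, and suppose that $\|x_i^{(l)}\|\le CH\vartheta\tau^{1-l}$ for $1\le l\le j$. Differentiating (\ref{avg}) $j$ times gives
\[
\|x_i^{(j+1)}\|\le CH\Big(\vartheta^{1-j}+\sum_{l=1}^j\vartheta^{l-j}\tau^{1-l}\Big)\le CH\tau^{1-j}.
\]
Since $\tau\le\vartheta$, this extends the supposition to $l=j+1$. At $j=r-1$ we get $\|u_i\|\le CH\tau^{2-r}$. Substituting $H$ and $\tau$ completes the proof.\hfill$\Box$

Choose $C_1$ such that $C_1^r$ is the constant in Lemma \ref{lem.input}. For a prescribed bound $\Gamma\in(0,\infty]$ on the communication gain, define
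\begin{equation}\label{horizon}
T(R,K)=C_1(R/U)^{1/r}K^{2-3/r}+2rkK/\Gamma .
\end{equation}

\begin{theorem}\label{th1}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, $r\ge2$ and $\kappa\ge1$. Run algorithm (\ref{al}) with $K=13\kappa$ and $T=T(R,K)$. Then the constraints in (\ref{plant}) hold at all times, and the communication gain never exceeds $\Gamma$. The agents come to rest with $E(x(T))\le\varepsilon$ at the time
\[
T\le C\Big[\Big(\frac RU\Big)^{1/r}\kappa^{2-3/r}+\frac k\Gamma\,\kappa\Big].
\]
\end{theorem}
\emph{Proof:} Assumption \ref{a3} implies (\ref{init}). The first term of (\ref{horizon}) and Lemma \ref{lem.input} give $\|u_i\|\le U$. The second term gives $k\dot A\le\Gamma$. The error bound is (\ref{e1}), and the other claims follow from (\ref{avg}).\hfill$\Box$

For strongly convex costs, we run (\ref{al}) in stages $j=0,1,\dots$ with
\[
R_j=2^{1-j}G/\omega,\qquad K_j=52\cdot2^j,\qquad T_j=T(R_j,K_j).
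\]
At the end of a stage, agent $i$ replaces $d_i$ by $d_i+\eta_i$ and $x_i^0$ by its current output, and it resets the other variables.

\begin{theorem}\label{th2}
Suppose that Assumption \ref{a1} holds, the instance belongs to $\mathcal P_\omega(G)$, $r\ge2$ and $Q\ge2$. The staged algorithm respects (\ref{plant}) and the gain bound $\Gamma$. It reaches $E\le\varepsilon$, at rest, within the time
\[
C\Big[\Big(\frac G{\omega U}\Big)^{1/r}\Phi_r(Q)+\frac k\Gamma\sqrt Q\Big],
\]
where $\Phi_2(Q)=\ln Q$ and $\Phi_r(Q)=Q^{1-2/r}$ for $r\ge3$.
\end{theorem}
\emph{Proof:} Since $\bar\eta=0$, the update of $d$ leaves problem (\ref{op}) unchanged. Condition (\ref{init}) holds at stage $0$. If it holds at stage $j$, then by (\ref{e1}) this stage ends at rest with
\[
E\le\frac{13GR_j}{K_j}=\frac{\omega R_j^2}8=\frac{4^{-j}G^2}{2\omega}.
\]
By (\ref{growth}), $\|x-x^*\|_N\le R_{j+1}$ at that moment. Together with (\ref{e2}), this is (\ref{init}) for stage $j+1$. The input and gain bounds hold in each stage as in Theorem \ref{th1}.

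It suffices to stop after stage $J=\lceil\log_4Q\rceil$. Summing
\[
T_j\le C\big[(G/(\omega U))^{1/r}4^{j(1-2/r)}+2^jk/\Gamma\big]
\]
over $j\le J$ gives the claim.\hfill$\Box$

\begin{remark}
For a fixed graph and a fixed $\Gamma$, the communication term does not change the order in $\varepsilon$ if $r\ge3$ in Theorem \ref{th1}, or if $r\ge4$ in Theorem \ref{th2}. Its orders $1/\varepsilon$ and $1/\sqrt\varepsilon$ agree with the numbers of communication rounds in \cite{Lan}. We do not claim that this term, or the dependence of $k$ on the graph, is optimal.
\end{remark}

\subsection{Optimality Analysis}\label{C}
In this subsection, $r\ge1$ is arbitrary. Following Nemirovski \cite{NY,Nem94} and the random rotations in \cite{WS}, we use a maximum of affine functions whose pieces are revealed one at a time. The additional observation is that an agent cannot start to move along a direction before that direction is revealed. Each piece therefore costs a definite amount of time, however fast the agent is already moving.

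Let $v_1,\dots,v_{2m}$ be a uniformly random orthonormal system in $\mathbb R^n$, and let $\delta_1\ge\dots\ge\delta_{2m}>0$. Let $\ell_1,\dots,\ell_{2m+1}$ be functions such that $\ell_j(x)$ is a fixed affine function of the coordinates $v_l^Tx$ with $l\le\min\{j,2m\}$. Suppose that, for each $j\le2m$,
\begin{equation}\label{hide}
|v_l^Tx|<\delta_l/2\ \ (j\le l\le2m)\ \Longrightarrow\ \ell_j(x)>\ell_{j+1}(x).
\end{equation}
Given $\omega\ge0$ and $\varrho>0$, put
\[
h_j(x)=\tfrac\omega2\|x\|^2+\max_{l\le j}\ell_l(x).
\]

The instance $P_j$ is defined as follows. Each $\Omega_i$ is the closed ball of radius $\varrho$ about the origin, and $x_i^0=d_i=0$. There are $\lfloor N/2\rfloor$ agents with cost $h_j(x)$ and as many with cost $h_j(-x)$. A remaining agent has cost $\frac\omega2\|x\|^2$. By symmetry, the individual minimizers can be chosen to sum to zero, so they solve (\ref{op}) with $\mu^*=0$.

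\begin{lemma}\label{lem.hide}
Consider a controller for a class containing all the instances $P_j$. Put $t_j=\sum_{l\le j}(\delta_l/(8U))^{1/r}$, and suppose that $n\ge2m$ and
\begin{equation}\label{dim}
n\ge256\frac{\varrho^2}{\delta_{2m}^2}\ln\frac{32Nm^{r+2}\delta_1}{\delta_{2m}}.
\end{equation}
Then, with probability at least $3/4$, its trajectory on $P_{2m+1}$ satisfies
\begin{equation}\label{stuck}
|v_l^Tx_i(t)|<\delta_l/2
\end{equation}
for all $i$, all $m\le l\le2m$ and all $t\le t_m$.
\end{lemma}
\emph{Proof:} Let $x^{[j]}$ be the trajectory on $P_j$, with the same seed for all $j$, and let $x^{[0]}\equiv0$.

1) We first show that, with probability at least $3/4$,
\begin{equation}\label{event}
|v_l^Tx_i^{[j]}(t)|<\delta_{2m}/4
\end{equation}
for all $i$, $0\le j\le m$, $j<l\le2m$ and $t\le t_m$.

The case $j=0$ is trivial. For $j\ge1$, the trajectory $x^{[j]}$ depends only on the seed and on $v_1,\dots,v_j$. Given these, $v_l$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. At a fixed time, Lemma \ref{lem.cap} bounds the probability of $|v_l^Tx_i^{[j]}|\ge\delta_{2m}/8$ by
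\[
2\exp\big(-n\delta_{2m}^2/(256\varrho^2)\big).
\]
The agents start at rest, so their speeds on $[0,t_m]$ are at most $Ut_m^{r-1}$. It is therefore enough to exclude this event on a grid of spacing $\delta_{2m}/(8Ut_m^{r-1})$. Since $8Ut_m^r\le m^r\delta_1$, the grid has at most $2m^r\delta_1/\delta_{2m}$ points. There are at most $2Nm^2$ triples $(i,j,l)$ with $j\ge1$. The union bound and (\ref{dim}) give the claim.

2) Assume (\ref{event}). We prove by induction on $j=1,\dots,m$ that on $[0,t_j]$,
\[
|v_l^Tx_i^{[j]}|<\delta_l/2\ \ (j\le l\le2m),\qquad x^{[l]}=x^{[j]}\ \ (l\ge j).
\]
The trajectories $x^{[j]}$ and $x^{[j-1]}$, with their first $r-1$ derivatives, agree on $[0,t_{j-1}]$. For $j=1$ this is the initial condition, and otherwise it is the induction hypothesis. Their inputs differ by at most $2U$ in each agent, so on $[0,t_j]$,
\[
\|x_i^{[j]}-x_i^{[j-1]}\|\le2U(t_j-t_{j-1})^r=\delta_j/4 .
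\]
Together with (\ref{event}) for $x^{[j-1]}$, this gives the first assertion for $l=j$. For $l>j$ it follows directly from (\ref{event}).

By (\ref{hide}), the strict inequalities $\ell_j>\ell_{j+1}>\dots>\ell_{2m+1}$ then hold on a neighborhood of $\pm x_i^{[j]}([0,t_j])$. On that neighborhood $h_l=h_j$ for all $l\ge j$. Locality gives the second assertion. The case $j=m$ is (\ref{stuck}).\hfill$\Box$

Put $\Psi_1(\kappa)=\sqrt{\ln\kappa}$, $\Psi_r(\kappa)=\kappa^{2-3/r}$ for $r\ge2$, and $\Phi_1(Q)=1$.

\begin{theorem}\label{th3}
Let $r\ge1$ and $N\ge2$.
\begin{enumerate}
\item If $\kappa\ge20$ and $n\ge C\kappa^6\ln(N\kappa)$, then for every controller there is an instance in $\mathcal P(G,R)$ on which, with probability at least $3/4$,
\[
E(x(t))>\varepsilon\quad\text{for all }t\le c(R/U)^{1/r}\Psi_r(\kappa).
\]
\item If $Q\ge4000$ and $n\ge CQ^4\ln(NQ)$, the same holds in $\mathcal P_\omega(G)$ for all $t\le c(G/(\omega U))^{1/r}\Phi_r(Q)$.
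\end{enumerate}
\end{theorem}
\emph{Proof:} In each case below we choose $q\in\mathbb R^{2m}$ and write
\[
\xi_j(x)=v_j^Tx+q_j,\quad\xi_{2m+1}=0,\quad x^\circ=-\sum_{j\le2m}q_jv_j .
\]
We will have $\|q\|\le\varrho$, and $x^\circ$ will minimize $h=h_{2m+1}$ over $\mathbb R^n$. At least two thirds of the agents have cost $h(\pm\,\cdot)$. Hence, if (\ref{stuck}) at a point $x$ implies $h(x)-h(x^\circ)\ge\Delta$, Lemma \ref{lem.hide} gives $E\ge2\Delta/3$ on $[0,t_m]$ with probability at least $3/4$. By averaging, the same holds for some fixed $v_1,\dots,v_{2m}$.

1a) \emph{Convex costs, $r\ge2$.} Take $\omega=0$, $\varrho=R$, and
\[
\delta_j=\delta=R(2m)^{-3/2},\quad q_j=(2m+1-j)\delta,\quad\ell_j=\tfrac G2\xi_j .
\]
Then (\ref{hide}) holds, $\|q\|\le R$, all $P_j$ lie in $\mathcal P(G,R)$, and $h\ge0=h(x^\circ)$. Under (\ref{stuck}),
\[
h\ge\ell_m\ge Gm\delta/2\ge GR/(6\sqrt m).
\]
Thus $E\ge GR/(9\sqrt m)$ up to the time $t_m\ge c(R/U)^{1/r}m^{1-3/(2r)}$. Choose $m=\lfloor(\kappa/10)^2\rfloor$. Since $\varrho^2/\delta^2=8m^3$, the assumed dimension satisfies (\ref{dim}).

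1b) \emph{Convex costs, $r=1$.} Take $\omega=0$, $\varrho=R$, $q_j=\delta_j=R/\sqrt{2m}$ and $\ell_j=4^{-j}G\xi_j$. If $|v_l^Tx|<\delta_l/2$, then $q_l/2<\xi_l<3q_l/2$, so (\ref{hide}) holds. Again all $P_j$ lie in $\mathcal P(G,R)$ and $h\ge0=h(x^\circ)$. We obtain
\[
E\ge\frac{GR}{3\cdot4^m\sqrt{2m}}>20^{-m}GR
\]
up to the time $t_m=R\sqrt m/(8\sqrt2\,U)$. Choose $m=\lfloor\log_{20}\kappa\rfloor$, for which (\ref{dim}) also holds.

2) \emph{Strongly convex costs.} Take $\varrho=G/(4\omega)$ and
\[
q_j=\frac G{8\omega j},\quad\delta_j=\frac G{32\omega j^2},\quad\ell_j=\frac G2\xi_j+\omega\sum_{l<j}q_l\xi_l .
\]
Here $\|q\|\le\varrho$. The subgradients of $h_j$ on the ball have norm at most $\omega\varrho+G/2+\omega\|q\|\le G$, so $P_j\in\mathcal P_\omega(G)$. Moreover,
\[
\ell_j-\ell_{j+1}=\frac G2\Big[\Big(1-\frac1{4j}\Big)\xi_j-\xi_{j+1}\Big].
\]
With $q_{2m+1}=0$, we have for every $j\le2m$
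\[
\Big(1-\frac1{4j}\Big)q_j-q_{j+1}\ge\frac G{8\omega}\Big(\frac1{j(j+1)}-\frac1{4j^2}\Big)\ge\delta_j .
\]
Since the $\delta_j$ decrease, this proves (\ref{hide}). The last piece gives
\[
h(x)\ge\tfrac\omega2\|x\|^2+\ell_{2m+1}(x)=\tfrac\omega2\|x-x^\circ\|^2+\tfrac\omega2\|q\|^2,
\]
with equality at $x^\circ$, where all $\ell_j$ vanish. Under (\ref{stuck}), $v_l^T(x-x^\circ)\ge q_l/2$ for $l>m$. Therefore
\[
h(x)-h(x^\circ)\ge\frac\omega2\,m\Big(\frac{q_{2m}}2\Big)^2=\frac{G^2}{2048\,\omega m}.
\]
Thus $E\ge G^2/(3072\,\omega m)$ up to the time
\[
t_m=\Big(\frac G{256\,\omega U}\Big)^{1/r}\sum_{j=1}^mj^{-2/r}.
\]
The sum is at least $1$ for $r=1$, $\ln(m+1)$ for $r=2$, and $m^{1-2/r}$ for $r\ge3$. Choose $m=\lfloor Q/4000\rfloor$. Since $\varrho/\delta_{2m}=32m^2$, the assumed dimension satisfies (\ref{dim}).\hfill$\Box$

\begin{remark}\label{rem.free}
The constraint $x_i(t)\in\Omega_i$ was used only to apply Lemma \ref{lem.cap}. For controllers that may leave the sets, replace $\varrho$ in (\ref{dim}) by $Ut_m^r$. The same time bounds then hold in a larger, still polynomial, dimension.
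\end{remark}

We can now state the result summarized in Table \ref{tab}.

\begin{theorem}\label{th4}
Let $N\ge2$, $\kappa\ge20$ and $Q\ge4000$. For $r\ge2$,
\begin{gather*}
c\le\frac{T^*(\mathcal P(G,R),\varepsilon)}{(R/U)^{1/r}\,\Psi_r(\kappa)}\le C,\\
c\le\frac{T^*(\mathcal P_\omega(G),\varepsilon)}{(G/(\omega U))^{1/r}\,\Phi_r(Q)}\le C.
\end{gather*}
The upper bounds are attained by deterministic distributed algorithms on every digraph satisfying Assumption \ref{a1}. For $r=1$, both inequalities hold with $C\sqrt N$ in place of $C$.
\end{theorem}
\emph{Proof:} The lower bounds are Theorem \ref{th3}. For $r\ge2$, apply Theorems \ref{th1} and \ref{th2} with $\Gamma=\infty$; the gains actually used are finite.

For $r=1$ we use a centralized controller. Let $X(\theta)$ be the subgradient flow from $x^0$ of $E$ plus the indicator of $\Omega$, in the inner product $\langle\cdot,\cdot\rangle_N$. Its velocity is minus the least subgradient \cite[Ch.~III]{Brezis}, so $\|X'\|_N\le3G$. By convexity,
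\[
\big(\theta E(X)+\tfrac12\|X-x^*\|_N^2\big)'\le-\theta\|X'\|_N^2 .
\]
Hence $E(X)\le\varepsilon$ at $\theta=R^2/(2\varepsilon)$, and $\int_0^\infty\theta\|X'\|_N^2\,d\theta\le R^2/2$. Split the interval at $\theta=R/G$ and apply the Cauchy--Schwarz inequality to the second part. The path up to accuracy $\varepsilon$ then has length at most $3R+R\sqrt{\ln\kappa}$.

Under strong convexity the flow contracts at rate $\omega$. Thus $\|X'\|_N\le3Ge^{-\omega\theta}$, and the whole path has length at most $3G/\omega$.

In both cases, let the agents traverse the path with $\|\dot x\|_N=U/\sqrt N$. This respects (\ref{plant}), and it is local because the flow is unique.\hfill$\Box$

\section{Examples}\label{sec.e}
The following two examples are analytical.

\textbf{Example 1:} A direct way to steer high-order agents is to run the subgradient method and stop at each iterate. With the standard tuning, this takes about $\kappa^2$ moves of length $R/\kappa$, and hence a time of order $(R/U)^{1/r}\kappa^{2-1/r}$. Algorithm (\ref{al}) improves this by the factor $\kappa^{2/r}$, and no further improvement in order is possible.

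Solving Theorem \ref{th4} for $\varepsilon$ gives the best error that can be guaranteed at a prescribed large time $t$. For $r=2,3,4$ and convex costs, it is of order $t^{-2}$, $t^{-1}$ and $t^{-4/5}$. For strongly convex costs, it is $e^{-\Theta(t)}$, $t^{-3}$ and $t^{-2}$. As $r\to\infty$, the exponents tend to $1/2$ and $1$, which are the classical oracle exponents of \cite{NY}.

\textbf{Example 2:} Let one second-order agent minimize a convex $G$-Lipschitz function $f$, starting at rest within distance $R$ of a minimizer. Consider Nesterov's equation \cite{Su},
\[
\ddot x+\frac3t\dot x+\alpha g=0,\qquad g\in\partial f(x).
\]
Since $t^3\dot x=-\alpha\int_0^t\theta^3g\,d\theta$, every solution has $\|\ddot x\|\le7\alpha G/4$. The Lyapunov function of \cite{Su}, together with (\ref{chain}), gives $f(x(t))-\min f\le2R^2/(\alpha t^2)$. With $\alpha=4U/(7G)$, the input bound holds and
\[
f(x(t))-\min f\le\frac{7GR^2}{2Ut^2}.
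\]
Lemma \ref{lem.hide}, Remark \ref{rem.free} and case 1a) apply equally to a single agent with cost $h_j$. They show that no controller can guarantee, in all dimensions, an error below $cGR^2/(Ut^2)$ at a time $t\ge\sqrt{R/U}$. So Nesterov's equation is optimal up to a constant among all motions with bounded force.

\section{Conclusion}\label{sec.c}
This paper has determined the order of the time in which agents with bounded inputs can solve nonsmooth resource allocation problems from measurements at their own outputs. For every order $r\ge2$, a distributed algorithm on weight-balanced digraphs matches a lower bound valid for all controllers. Under strong convexity, the best convergence is in finite time for first-order agents, exponential for second-order agents, and only polynomial for all higher orders.

As with classical oracle bounds, the lower bounds need a dimension that grows with the accuracy, and the minimum time in a fixed small dimension is not determined here. The sharp exponents for costs with Lipschitz gradients, and the dependence on $N$ for first-order agents, also remain open.

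\begin{thebibliography}{99}
\bibitem{Yi} P. Yi, Y. Hong, and F. Liu, ``Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems,'' \emph{Automatica}, vol. 74, 2016.
\bibitem{Deng18} Z. Deng, S. Liang, and Y. Hong, ``Distributed continuous-time algorithms for resource allocation problems over weight-balanced digraphs,'' \emph{IEEE Trans. Cybern.}, vol. 48, 2018.
\bibitem{Nian} X. Nian, F. Li, and D. Liu, ``Novel distributed algorithms design for nonsmooth resource allocation on weight-balanced digraphs,'' arXiv:2203.04783, 2022.
\bibitem{Li} W. Li, X. Zeng, S. Liang, and Y. Hong, ``Exponentially convergent algorithm design for constrained distributed optimization via non-smooth approach,'' arXiv:2001.00509, 2020.
\bibitem{Deng21} Z. Deng, ``Distributed algorithm design for resource allocation problems of second-order multiagent systems over weight-balanced digraphs,'' \emph{IEEE Trans. Syst., Man, Cybern., Syst.}, vol. 51, 2021.
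\bibitem{Tang} Y. Tang, ``Distributed optimal steady-state regulation for high-order multi-agent systems with external disturbances,'' arXiv:1902.00865, 2019.
\bibitem{TangZhu} Y. Tang and K. Zhu, ``Optimal consensus for uncertain high-order multi-agent systems by output feedback,'' arXiv:2007.09441, 2020.
\bibitem{Anosov} D. V. Anosov, ``On stability of equilibrium states of relay systems,'' \emph{Autom. Remote Control}, vol. 20, 1959.
\bibitem{Su} W. Su, S. Boyd, and E. J. Cand\`es, ``A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\bibitem{Wibisono} A. Wibisono, A. C. Wilson, and M. I. Jordan, ``A variational perspective on accelerated methods in optimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 113, 2016.
\bibitem{MJ} M. Muehlebach and M. I. Jordan, ``Continuous-time lower bounds for gradient-based algorithms,'' in \emph{Proc. ICML}, 2020.
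\bibitem{Gupta} C. Gupta, S. Balakrishnan, and A. Ramdas, ``Path length bounds for gradient descent and flow,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nem94} A. Nemirovski, ``On parallel complexity of nonsmooth convex optimization,'' \emph{J. Complexity}, vol. 10, 1994.
\bibitem{WS} B. Woodworth and N. Srebro, ``Lower bound for randomized first order convex optimization,'' arXiv:1709.03594, 2017.
\bibitem{Carmon} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, ``Acceleration with a ball optimization oracle,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{Brezis} H. Br\'ezis, \emph{Op\'erateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert}. North-Holland, 1973.
\bibitem{Ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997.
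\bibitem{Lan} G. Lan, S. Lee, and Y. Zhou, ``Communication-efficient algorithms for decentralized and stochastic optimization,'' \emph{Math. Program.}, vol. 180, 2020.
\bibitem{NS} Yu. Nesterov and V. Shikhman, ``Quasi-monotone subgradient methods for nonsmooth convex minimization,'' \emph{J. Optim. Theory Appl.}, vol. 165, 2015.
\bibitem{Krichene} W. Krichene, A. Bayen, and P. L. Bartlett, ``Accelerated mirror descent in continuous and discrete time,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{Cutkosky} A. Cutkosky, ``Anytime online-to-batch, optimism and acceleration,'' in \emph{Proc. ICML}, 2019.
\end{thebibliography}

\end{document}
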